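# Nearly Tight Logarithmic Bounds for Support Regularized Sparse Graph with Manifold-Like Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse graphs are self-expressive: the data serve as their own dictionary. The Support Regularized Sparse Graph (SRSG) also asks neighboring points to use nearly the same atoms, and its published guarantee is local. For $n$ points, we determine up to a factor $(\log\log n)^2$ how well its objective can be minimized globally and how much self-expression costs. We put a positive price on each coefficient, allow a point to be its own atom, and consider neighborhood graphs with volume doubling and an $\ell^1$ Poincaré inequality.

Our main results are two worst-case lower bounds for data whose 4-nearest-neighbor graph is a two-dimensional torus. The best self-expressive code can be worse than the best learned dictionary by a factor $\Omega(\log n/(\log\log n)^2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it also cannot be approximated within such a factor in polynomial time. A sampling algorithm with running time nearly linear in $n$ nearly matches both bounds: its expected objective is within $O(\log n)$ of that of every dictionary, for arbitrary data. For exact representation with polynomially related weights, the problem with a learned dictionary has a constant-factor approximation.

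## 1 Introduction

Sparse graph methods for clustering, such as the $\ell^1$-graph [Cheng et al., 2010] and Sparse Subspace Clustering [Elhamifar and Vidal, 2013], join each point to the data points in its sparse code. Each code is computed on its own, so the manifold structure of the data plays no role. Sun and Yang [2023] address this with SRSG, which penalizes the Hamming distance between the supports of neighbors in the $K$-nearest-neighbor (KNN) graph. They prove an $O(1/k^2)$ rate for the subproblem of one code after its support has stabilized. Yang and Li [2023] obtain such a rate for a wider class of penalties. These rates do not compare the supports found with the best ones.

This leaves two basic questions. How close to the global optimum can an efficient algorithm get? How much is lost by requiring the atoms to be data points?

Sparse regression is hard to approximate [Foster et al., 2015], but that hardness concerns a single response and disappears when a point may be its own atom. Positive results for a fixed dictionary depend on a restricted condition number [Axiotis and Sviridenko, 2022], which is large when atoms are nearby points of a manifold. Worst-case guarantees for standard dictionary learning have additive error [Bhaskara and Tai, 2019] or take time exponential in the dictionary size [Dexter et al., 2023]. The closest results concern column subset selection, where all points share one support. There, $O(k/\varepsilon)$ efficiently computable data points match any $k$ atoms up to a factor $1+\varepsilon$ in the error [Guruswami and Sinop, 2012]. One might expect a constant overhead to persist when the supports vary slowly over a surface. We show that it does not.

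We make three contributions, all for the formulation in Section 2. First, on a two-dimensional torus, both the loss from self-expression and the hardness of approximation are $\Omega(\log n/(\log\log n)^2)$, the latter assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorems 4.1 and 4.2). Second, on every manifold-like graph, including the torus, Branching Column Sampling loses only $O(\log n)$ against all dictionaries, with no assumption on the data (Theorem 3.1). The worst-case answer to both questions on these graphs is thus $(\log n)^{1-o(1)}$. Third, for exact representation with polynomially related weights, learning the atoms admits a constant-factor approximation on the same graphs, although selecting them from the data does not (Theorem 4.3).

Section 2 states the problem, Section 3 gives the algorithm, and Section 4 gives the lower bounds. Proofs are in Appendix A. Matrices and vectors are bold, $\mathbf Z^i$ is column $i$ of $\mathbf Z$, $\triangle$ is symmetric difference, and $[n]=\{1,\dots,n\}$.

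## 2 Preliminaries: Support Regularization and Manifold-Like Graphs

Let $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]\in\mathbb R^{d\times n}$, and let $G$ be a connected graph on $[n]$ with edge weights $w_{ij}>0$. In SRSG, $w_{ij}=\gamma(\mathbf S_{ij}+\mathbf S_{ji})$, where $\mathbf S$ is the KNN adjacency matrix.

A *code* over a dictionary $\mathbf D\in\mathbb R^{d\times p}$ is a matrix $\mathbf Z\in\mathbb R^{p\times n}$ together with supports $\mathcal S_i\supseteq\operatorname{supp}(\mathbf Z^i)$. Allowing this inclusion does not change any infimum below, since zeros can be replaced by arbitrarily small numbers. For $\lambda>0$, define

$$
L(\mathbf D,\mathbf Z)=\|\mathbf X-\mathbf D\mathbf Z\|_F^2+R(\mathbf Z),\qquad
R(\mathbf Z)=\lambda\sum_i|\mathcal S_i|+\sum_{\{i,j\}\in G}w_{ij}\,|\mathcal S_i\triangle\mathcal S_j|. \tag{1}
$$

Let $A_t=\{i:t\in\mathcal S_i\}$ be the set of users of atom $t$, and let $\partial A$ be the set of edges leaving $A$. Then

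$$
R(\mathbf Z)=\sum_t c(A_t),\qquad c(A):=\lambda|A|+w(\partial A).
$$

We compare $\mathrm{OPT}_{\rm self}=\min_{\mathbf Z}L(\mathbf X,\mathbf Z)$ with $\mathrm{OPT}_{\rm free}=\inf_{p,\mathbf D,\mathbf Z}L(\mathbf D,\mathbf Z)$. A self-expressive code gives the sparse graph with adjacency matrix $(|\mathbf Z|+|\mathbf Z|^\top)/2$.

Sun and Yang take $\lambda=0$. A global theory needs $\lambda>0$, because otherwise full supports make the regularizer vanish. They also require a zero diagonal and omit coordinates $i,j$ when comparing $\mathcal S_i$ with $\mathcal S_j$. Remark 3.2 treats these two conventions.

Let $\bar w$ be the largest weighted degree, $\kappa=\max\{1,\bar w/\lambda\}$, and $B(i,\rho)$ the closed ball in the hop metric.

**Definition 2.1.** $G$ is *$C_0$-manifold-like* if, for every ball $B=B(i,\rho)$ with $\rho>0$ and every $A\subseteq[n]$,

$$
|B(i,2\rho)|\le C_0|B|,\qquad
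\bar w\min\{|B\cap A|,|B\setminus A|\}\le C_0\,\rho\; w\big(\partial A\cap B(i,C_0\rho)\big). \tag{2}
$$

The last term counts edges with both ends in the ball.

These are the usual doubling and $\ell^1$ Poincaré conditions. See Coulhon and Saloff-Coste [1995] for their transfer from manifolds to discretizations. Appendix A.2 verifies them for the torus grid.

## 3 Near-Optimal Support Regularized Sparse Graph

### 3.1 Branching Column Sampling

Let $h=1+\lceil\log_2\min\{n,\kappa\}\rceil$. The algorithm uses random nested partitions $\mathcal P_0,\dots,\mathcal P_{h-1}$ of $[n]$, constructed in Lemma A.1, where $\mathcal P_0$ consists of singletons. Their cells form a forest. Equal sets at different levels count as different cells.

**Algorithm 1** (Branching Column Sampling). The input is $\mathbf X$, $G$, $\lambda$ and $\varepsilon\in(0,1]$. Set $\eta=h/\varepsilon$ and draw the partitions. Process the cells $u$ from the top down, with fresh randomness for each.

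1. Let $\mathbf P_u$ project onto the orthogonal complement of the points chosen at the strict ancestors of $u$.
2. Set $\xi_u=1$. For each descendant $v$ with parent $v'$, draw $\xi_v\sim\mathrm{Poisson}\big(\xi_{v'}c(v)/c(v')\big)$.
3. For $i\in u$, set $\omega_i=\xi_{\{i\}}/(\eta\,c(\{i\}))$, where $\{i\}$ is the cell in $\mathcal P_0$.
4. Choose $\mathcal C_u\subseteq u$ with probability proportional to the Gram determinant of $(\sqrt{\omega_i}\,\mathbf P_u\mathbf x_i)_{i\in\mathcal C_u}$. The empty determinant is $1$.

Output $\mathcal S_i=\bigcup_{u\ni i}\mathcal C_u$, and let $\mathbf Z^i$ be the least squares coefficients of $\mathbf x_i$ on $\mathcal S_i$.

**Theorem 3.1.** Let $G$ be $C_0$-manifold-like and let $\mathbf X$ be arbitrary. For every dictionary $\mathbf D$ and code $\mathbf Y$, the output of Algorithm 1 satisfies

$$
\mathbb E\,L(\mathbf X,\mathbf Z)\le(1+\varepsilon)\|\mathbf X-\mathbf D\mathbf Y\|_F^2+\frac{Ch}{\varepsilon}R(\mathbf Y),
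$$

where $C$ depends only on $C_0$. In particular, $\mathrm{OPT}_{\rm self}\le O(\log n)\,\mathrm{OPT}_{\rm free}$.

**Key Idea in the Proof of Theorem 3.1.** Step 2 visits a cell in proportion to its cost, so it meets few of the atoms that $\mathbf Y$ uses on cheap sets. The sample of a cell is a Poisson superposition of samples of its children. A fresh sample at a child is therefore explained as well as a held-out part of the parent's sample. It follows that the expected spending per level never increases on the way down.

This follows the plan of multistage boosted sampling [Gupta et al., 2005]. The held-out argument is related to Cohen et al. [2015], and the use of matrix concavity to Chen et al. [2022].

**Remark 3.2** (Zero diagonal). Suppose also that $G$ is a 2-connected symmetrized KNN graph of maximum degree $\Delta$, that $\|\mathbf x_i\|_2\le1$, and that $\lambda\ge\gamma/n$. Each atom in use costs at least $\gamma$. Zeroing the coefficients of the points that serve as atoms thus gives a zero diagonal and multiplies $L$ by at most $1+1/\gamma$.

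Conversely, take a code that follows Sun and Yang's conventions. Restoring the omitted coordinates multiplies the cost of a used atom $t$ by at most $1+2\Delta$. Indeed, either $A_t$ has a boundary edge avoiding $t$, or $A_t=[n]\setminus\{t\}$ and can be enlarged to $[n]$. Since $\Delta\le C_0$, we obtain an $O(\log n)$-approximation under their two conventions for every fixed $\gamma$.

### 3.2 Time Complexity of Branching Column Sampling

We count arithmetic operations and scalar random draws at unit cost, and an SVD at its usual cubic cost. Each partition takes $O(n)$ time by breadth-first search, because the balls searched have bounded overlap. Step 4 samples a determinantal process of rank at most $d$, which takes $O(|u|d^2)$ time with the method of Hough et al. [2006]. The points in each $\mathcal S_i$ are linearly independent, so Gram–Schmidt down the forest yields each $\mathbf Z^i$ in $O(d^2)$ time. The total is $O(hnd^2)$.

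## 4 Lower Bounds

A *torus instance* consists of rational data whose 4-nearest-neighbor graph is the $\sqrt n\times\sqrt n$ torus grid, with equal edge weights and $\kappa=4\sqrt n$. Theorem 3.1 applies to these instances with an absolute constant. Below, $c_0>0$ is another absolute constant.

**Theorem 4.1.** For infinitely many $n$, there is a torus instance with

$$
\mathrm{OPT}_{\rm self}\ge c_0\frac{\log n}{(\log\log n)^2}\,\mathrm{OPT}_{\rm free}.
$$

**Theorem 4.2.** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\mathrm{OPT}_{\rm self}$ on torus instances within a factor $c_0\log n/(\log\log n)^2$. The same holds for minimizing $R(\mathbf Z)$ subject to $\mathbf X=\mathbf X\mathbf Z$.

After rescaling, the data in both theorems lie within $1/n$ of a flat torus in the unit sphere. The parameters $\lambda$ and $\gamma$ are then exponentially small, which forces exact representation. We do not claim these bounds for unit-norm data with fixed $\gamma$.

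**Key Idea in the Proofs of Theorems 4.1 and 4.2.** Each data point is a generic mixture of hidden features. To obtain a feature from the data, a code must also obtain the features mixed with it. We design features that can be bought for a whole square at any of $\Theta(\log\log n)$ random scales, at a price that quadruples from each scale to the next finer one. Waiting until the finest scale is too expensive. Buying earlier brings along features of the next scale, so the code pays for a *pair* of scales.

A learned dictionary pays once for each of $\Theta(\log n)$ scales, while a self-expressive code pays for nearly $\log^2n$ pairs. For hardness, we add data points that isolate the features cheaply if a label cover instance is satisfiable, and do not if its value is small.

For exact representation, the logarithm disappears once the atoms are free.

**Theorem 4.3.** Let $G$ be $C_0$-manifold-like and let the input be rational. A randomized algorithm, running in time polynomial in $\kappa$ and the input length, finds $\mathbf X=\mathbf D\mathbf Y$ with

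$$
\mathbb E\,R(\mathbf Y)\le C\min\{R(\mathbf Y'):\mathbf X=\mathbf D'\mathbf Y'\},
$$

where $C$ depends only on $C_0$.

## 5 Conclusion

For objective (1) on manifold-like graphs, the worst-case price of self-expression lies between $\Omega(\log n/(\log\log n)^2)$ and $O(\log n)$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, so does the best polynomial-time approximation ratio. The upper bound is attained in time nearly linear in $n$. The factor $(\log\log n)^2$ remains open, as does the sharp answer on arbitrary graphs. Our guarantees concern the objective and make no claim about clustering accuracy.

## A Proofs and More Technical Results

### A.1 Proof of Theorem 3.1

Let $b(A)$ be the least value of $\sum_uc(u)$ over families of cells that cover $A$. The first lemma is a discrete boxing inequality [Gustin, 1960; Kinnunen et al., 2008] for random partitions in the style of Calinescu et al. [2001].

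**Lemma A.1.** If $G$ is $C_0$-manifold-like, there are random nested partitions $\mathcal P_0,\dots,\mathcal P_{h-1}$ with $\mathbb E\,b(A)\le C_1c(A)$ for all $A$. The constant $C_1$ depends only on $C_0$.

*Proof.* If $\kappa=1$, singletons give $b(A)\le2c(A)$. Assume $\kappa>1$ and put $\ell=h-1$.

For $1\le s\le\ell$, fix a maximal set of centers at pairwise distance greater than $2^s$. Draw one radius uniformly from $\{2^s,\dots,2^{s+1}-1\}$, and assign each vertex to the first center within that radius. If $\kappa\ge n$, use the single cell $[n]$ at level $\ell$ instead.

By doubling, only $O(1)$ centers can separate a given edge, each for at most one radius. Let $\mathcal P_s$ be the common refinement of levels $s,\dots,\ell$, and let $\mathcal P_0$ consist of singletons. Then $\mathcal P_s$ has cells of diameter at most $2^{s+2}$ and separates each edge with probability $O(2^{-s})$.

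Let $B$ be a ball of radius $2^s$. Since $\lambda\le2\bar w2^{-s}$, the cells of $\mathcal P_s$ that meet a fixed dilate of $B$ have expected total cost $O(\bar w2^{-s}|B|)$. For $s=\ell$ this cost is also $O(\lambda|B|)$, because either no edge is cut or $\bar w2^{-\ell}\le\lambda$.

For $i\in A$, take the least $s\in\{0,\dots,\ell\}$ such that $A$ has density at most $1/2$ in $B=B(i,2^s)$. If $s$ exists, the density exceeds $1/2$ in $B(i,2^{s-1})$, so it is at least $1/(2C_0)$ in $B$. By (2),

$$
\bar w2^{-s}|B|\le2C_0^2\,w\big(\partial A\cap B(i,C_02^s)\big).
$$

The Vitali lemma gives disjoint balls $B(i,C_02^s)$ whose triples cover all such $i$. Covering each triple by cells of its level costs $O(w(\partial A))$ in expectation.

For the remaining $i$, the density in $B(i,2^\ell)$ exceeds $1/2$. A second Vitali selection covers these points by top cells at expected cost $O(\lambda|A|)$. ∎

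The next identity is known; see Dereziński et al. [2020].

**Lemma A.2.** Choose a subset $\mathcal C$ of the vectors $\mathbf a_i$ with probability proportional to its Gram determinant. Let $\boldsymbol\Pi$ project onto its span, and let $\mathbf Q=\sum_i\mathbf a_i\mathbf a_i^\top$. Then $\mathbb E\boldsymbol\Pi=\mathbf Q(\mathbf I+\mathbf Q)^{-1}$ and $\mathbb E|\mathcal C|=\operatorname{tr}\mathbb E\boldsymbol\Pi$.

*Proof.* The determinants sum to $\det(\mathbf I+\mathbf Q)$. Appending a vector $\mathbf y$ multiplies each of them by $\mathbf y^\top(\mathbf I-\boldsymbol\Pi)\mathbf y$. Hence

$$
\mathbb E\,\mathbf y^\top(\mathbf I-\boldsymbol\Pi)\mathbf y=\frac{\det(\mathbf I+\mathbf Q+\mathbf y\mathbf y^\top)}{\det(\mathbf I+\mathbf Q)}-1=\mathbf y^\top(\mathbf I+\mathbf Q)^{-1}\mathbf y .
$$

The chosen vectors are independent, so $|\mathcal C|=\operatorname{tr}\boldsymbol\Pi$. ∎

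**Proof of Theorem 3.1.** Fix the partitions. Let $\mathbf M_u=\sum_{i\in u}\omega_i\mathbf x_i\mathbf x_i^\top$ be the matrix drawn at $u$. For a fixed $\mathbf P\succeq0$, define

$$
\Phi_u(\mathbf P)=\eta\,c(u)\,\mathbb E\operatorname{tr}\big[\mathbf P\mathbf M_u(\mathbf I+\mathbf P\mathbf M_u)^{-1}\big].
$$

The trace equals $d-\operatorname{tr}(\mathbf I+\mathbf M_u^{1/2}\mathbf P\mathbf M_u^{1/2})^{-1}$, so $\Phi_u$ is concave.

*One cell.* Condition on $\mathbf P_u=\mathbf P$. Let $\mathbf Q=\mathbf P\mathbf M_u\mathbf P$, and let $\mathbf P'$ be the projector after step 4. Lemma A.2 gives

$$
\eta\,c(u)\,\mathbb E|\mathcal C_u|=\Phi_u(\mathbf P),\qquad
\mathbb E[\mathbf P'\mid\mathbf M_u]=\mathbf P(\mathbf I+\mathbf Q)^{-1}\mathbf P. \tag{3}
$$

For a leaf $u=\{i\}$, it follows that $\mathbb E\|\mathbf P'\mathbf x_i\|_2^2=\Phi_u(\mathbf P)$.

Suppose $u$ is not a leaf. By additivity of the Poisson law, $\mathbf Q$ is distributed as $\sum_v\sum_{a\le\xi_v}\mathbf Q_{v,a}$. Here $v$ ranges over the children of $u$, and the $\mathbf Q_{v,a}$ are independent copies of $\mathbf P\mathbf M_v\mathbf P$. Let $\mathbf Q_v$ be a further independent copy. Concavity and (3) give

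$$
\mathbb E\,\Phi_v(\mathbf P')\le\eta\,c(v)\,\mathbb E\operatorname{tr}\big[\mathbf Q_v(\mathbf I+\mathbf Q+\mathbf Q_v)^{-1}\big].
$$

A Poisson variable satisfies $\mathbb E[\xi f(\xi)]=\mathbb E\xi\cdot\mathbb Ef(\xi+1)$, and $\mathbb E\xi_v=c(v)/c(u)$. The right side therefore equals $\eta\,c(u)\,\mathbb E\sum_{a\le\xi_v}\operatorname{tr}[\mathbf Q_{v,a}(\mathbf I+\mathbf Q)^{-1}]$. Summing over the children,

$$
\sum_v\mathbb E\,\Phi_v(\mathbf P')\le\Phi_u(\mathbf P). \tag{4}
$$

Put $\Psi=\sum_{u\in\mathcal P_{h-1}}\Phi_u(\mathbf I)$. By (4), the expected potential of every level is at most $\Psi$. The expected squared error is thus at most $\Psi$, and (3) gives $\mathbb ER(\mathbf Z)\le\sum_uc(u)\,\mathbb E|\mathcal C_u|\le h\Psi/\eta$. Hence $\mathbb EL\le(1+\varepsilon)\Psi$.

*The top level.* For each atom $t$ of $\mathbf D$, fix a cover of its user set $A_t$ that attains $b(A_t)$. For a top cell $u$, let $V$ be the span of the atoms whose cover contains a cell $v$, equal to or below $u$, with $\xi_v\ge1$.

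If $\omega_i>0$, every cell containing $i$ has a positive count, so $\mathbf D\mathbf Y^i\in V$. The matrix $\mathbf M_u(\mathbf I+\mathbf M_u)^{-1}$ is dominated by both $\mathbf I$ and $\mathbf M_u$. Splitting its trace over $V$ and $V^\perp$ gives

$$
\operatorname{tr}\big[\mathbf M_u(\mathbf I+\mathbf M_u)^{-1}\big]\le\dim V+\sum_{i\in u}\omega_i\|\mathbf x_i-\mathbf D\mathbf Y^i\|_2^2 .
$$

Since $\mathbb E\xi_v=c(v)/c(u)$ and $\mathbb E\omega_i=1/(\eta c(u))$, we get $\Psi\le\|\mathbf X-\mathbf D\mathbf Y\|_F^2+\eta\sum_tb(A_t)$. Averaging over the partitions with Lemma A.1 completes the proof. ∎

### A.2 Hidden Features on the Torus

Fix $q\ge2$ and set

$$
m=2^q,\qquad H=4(q+1)m,\qquad U=m^{q+1}2^H .
$$

Take the torus of side $2^{H'}$, where $H'\ge H$ is chosen later. Then $n=4^{H'}$. Use edge weight $2^{-H'}$ and $\lambda=1/n$.

Dyadic squares of depth $s$ correspond to words in $[4]^s$, and vertices to words $v\in[4]^{H'}$. Write $v|s$ for the prefix of length $s$. A square of depth $s$ costs at most $5\cdot2^{-s}$.

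In a square $Q$ of side $\ell$, join each ordered pair of vertices by a horizontal and then a vertical path. Each edge lies on at most $\ell^3$ paths, so

$$
|Q\cap A|\,|Q\setminus A|\le\ell^3\,|\partial A\cap Q|. \tag{5}
$$

Applied to a square around a ball, (5) gives the second condition in (2). Doubling is clear, so the torus is manifold-like with an absolute constant.

Every set $A$ is covered by dyadic squares $u$ with

$$
\sum_u2^{-\operatorname{depth}(u)}\le16\,c(A). \tag{6}
$$

If $|A|\ge n/8$, use the whole torus. Otherwise use the maximal dyadic squares in which $A$ has density at least $1/8$. They are disjoint and have density below $1/2$. By (5), one of side $\ell$ contains at least $\ell/16$ edges of $\partial A$.

A *chain* is a tuple $\mathbf t=(t_0,\dots,t_q)$ with $t_j\in I_j:=\{(4j+2)m+2a:a\in[m]\}$. There are $m^{q+1}$ chains. For each, define

$$
J=[t_0]\cup\bigcup_{j=1}^q\Big\{\tfrac{t_{j-1}+t_j}{2}+2,\dots,t_j\Big\},\qquad \phi(s)=s-2|J\cap[s]| .
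$$

The walk $\phi$ descends on $J$ and ascends elsewhere. It reaches each $t_j$ by a descent of length at least $m$. Moreover $\phi(t_j)=\phi(t_0)+2j$, and its minimum is at $t_0$.

There are two kinds of *features*.

- **Square features.** For $t\in[H]$ and $y\in[4]^t$, there are $\mu_t=U2^{-t}$ numbered copies. They are held by the vertices with $v|t=y$, and their home is the square $y$.
- **Chain features.** For a chain $\mathbf t$ and $y\in[4]^J$, there are $\mu_{\mathbf t}=Hm^22^{H-t_q}$ numbered copies. They are held by the vertices with $v_J=y$, and their home is the square $y|t_0$.

Let $T_v$ be the set of features held by $v$. Every holder of a feature lies in its home. Since $2|J|=t_0+t_q-2q$, each kind contributes $HU$ to

$$
\sum_{\text{features}}2^{-\operatorname{depth}(\text{home})}=2HU. \tag{7}
$$

In particular, there are $2^{O(H)}$ features.

For sets $N_u$ indexed by words and increasing down the tree, define

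$$
\Gamma(N)=\sum_u2^{-\operatorname{depth}(u)}|N_u\setminus N_{\operatorname{parent}(u)}|=\sum_s2^s\,\mathbb E_v\,|N_{v|s}\setminus N_{v|(s-1)}| .
$$

Here $v$ is a uniform vertex, and the set above the root is empty.

**Lemma A.3.** Let $F_u\subseteq N_u$ be sets of features, both increasing down the tree. Assume that

- (a) each feature in $N_u\setminus F_u$ belongs to some $T_z\subseteq N_u$;
- (b) $T_v\subseteq N_v$ for at least half of the vertices $v$.

Then $14\,\Gamma(N)+m^4\,\Gamma(F)\ge m^2U/2$.

*Proof.* Choose a vertex $v$ and a chain $\mathbf t$ uniformly and independently. Then choose uniform copy numbers $\iota\in[\mu_{\mathbf t}]$ and $\iota_j\in[\mu_{t_j}]$ for $j\in[q]$.

Let $\tau$ be copy $\iota$ of the chain feature $(\mathbf t,v_J)$. A square feature is *$j$-relevant* if it has depth $t_j$ and copy number $\iota_j$, and its word agrees with $v$ on $J\cap[t_j]$. A feature *enters $N$ at time $s$* if it lies in $N_{v|s}\setminus N_{v|(s-1)}$, and likewise for $F$. Put $a_0=0$ and $a_j=t_j-q$ for $j\in[q]$. Consider three events.

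- $E_1$: $\tau$ enters $N$ at a time at least $a_q$.
- $E_2$: for some $j$, a $j$-relevant feature enters $N$ at a time in $[a_{j-1},a_j)$.
- $E_3$: $\tau$ enters $F$ by time $t_q$, or some $j$-relevant feature enters $F$ by time $t_j$.

*If $T_v\subseteq N_v$, one of these events occurs.* Suppose none does. Then $\tau$ enters $N$ at a time $s<a_q$, and (a) gives $\tau\in T_z\subseteq N_{v|s}$. Since $z_J=v_J$, the set $T_z$ contains a $q$-relevant feature.

So there is a least $j\ge1$ for which a $j$-relevant feature enters $N$ at some time $s<a_j$. Since $E_2$ fails, $s<a_{j-1}$, and hence $j\ge2$. Since $E_3$ fails, (a) puts this feature in some $T_{z'}\subseteq N_{v|s}$. But $T_{z'}$ contains a $(j-1)$-relevant feature, contradicting the choice of $j$.

By (b), the probabilities of the three events sum to at least $1/2$.

*Bound for $E_1$.* Counting only chain features held by $v$,

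$$
\Gamma(N)\ge\sum_{\mathbf t}\mu_{\mathbf t}2^{t_q-q}\Pr(E_1\mid\mathbf t)=HmU\Pr(E_1)\ge m^2U\Pr(E_1).
$$

*Bound for $E_2$.* Let $\Gamma_{s,t}$ be the part of $\Gamma(N)$ due to square features of depth $t$ entering at time $s$. The features entering at time $s$ depend only on $v|s$, and the later digits of $v$ are uniform. Given the chain, for $s\le t=t_j$, the probability that a $j$-relevant feature enters at time $s$ is therefore at most

$$
2^{-s}\Gamma_{s,t}\cdot\mu_t^{-1}\cdot4^{-|J\cap(s,t]|}=\frac{\Gamma_{s,t}}{U}\,2^{\phi(t)-\phi(s)}. \tag{8}
$$

Let $s\in[a_{j-1},a_j)$. Either $s$ lies on the descent to $t_j$, so that $\phi(s)>\phi(t_j)+q$, or $\phi(s)=\phi(t_{j-1})+|s-t_{j-1}|$. In both cases

$$
2^{\phi(t_j)-\phi(s)}\le\frac1m+4\cdot2^{-|s-t_{j-1}|}.
$$

For fixed $s$ and $t_j$, the mean of the right side over $t_{j-1}\in I_{j-1}$ is at most $13/m$. Now average over $t_j\in I_j$ and sum over $s$ and $j$. The windows $I_j$ are disjoint, so $\Pr(E_2)\le13\,\Gamma(N)/(m^2U)$.

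*Bound for $E_3$.* We always have $2^{\phi(t_j)-\phi(s)}\le m^2$. By (8) applied to $F$, square features contribute at most $m^2/U$ times their part of $\Gamma(F)$.

Let $\Gamma'_{s,\mathbf t}$ be the part of $\Gamma(F)$ due to features of chain $\mathbf t$ entering at time $s\le t_q$. Given $\mathbf t$, the probability that $\tau$ enters $F$ at time $s$ is at most

$$
2^{-s}\Gamma'_{s,\mathbf t}\,\mu_{\mathbf t}^{-1}4^{-|J\cap(s,t_q]|}\le\frac{\Gamma'_{s,\mathbf t}}{H2^H}.
$$

After averaging over chains, chain features contribute at most $1/(HU)$ times their part of $\Gamma(F)$. Thus $\Pr(E_3)\le m^2\Gamma(F)/U$. Adding the three bounds proves the lemma. ∎

### A.3 Hiding a Feature Behind Label Cover

A *lock* is a finite family of integer vectors in $\mathbb R^r\oplus\mathbb R^{r'}$.

- It is *open* if the span of some $3r$ of its vectors contains $\mathbb R^r$.
- It is *$g$-closed* if, for every subfamily $\mathcal F$ of at most $gr$ vectors, the space $\operatorname{span}\mathcal F\cap\mathbb R^r$ vanishes on at least $r/2$ coordinates.

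The empty lock with $r=1$ and $r'=0$ is $g$-closed for every $g$.

A label cover instance is a bipartite multigraph with a set of allowed label pairs on each edge. Its value is the largest fraction of edges satisfied by a labeling. Dinur and Steurer [2014, Corollary 1.4] prove the following. For every constant $a$, on instances of size $\nu$ with at most $\nu$ labels, it is NP-hard to distinguish value $1$ from value at most $(\log\nu)^{-a}$. Encoding label cover in sparse linear systems goes back to Arora et al. [1997].

**Lemma A.4.** A label cover instance with $r$ edges can be turned into a lock in polynomial time. The lock is open if the value is $1$, and $g$-closed if the value is at most $1/(64g^2)$.

*Proof.* Index $\mathbb R^r$ by the edges. For each vertex $p$ and label $\sigma$, add a block of $\deg p$ coordinates, and include $\deg p$ vectors supported in that block. For each edge $e=pp'$ and allowed pair $(\sigma,\sigma')$, include a vector $\mathbf e_e+\mathbf k+\mathbf k'$, with $\mathbf k$ in block $(p,\sigma)$ and $\mathbf k'$ in block $(p',\sigma')$. Take all components in a block to be Vandermonde vectors with distinct integer nodes, so that any $\deg p$ of them are independent.

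Given a satisfying labeling, its $r$ edge vectors and $\sum_p\deg p=2r$ block vectors span a space containing $\mathbb R^r$.

Now let $|\mathcal F|\le gr$. Call $(p,\sigma)$ *active* if more than $\deg p$ vectors of $\mathcal F$ have a component in its block. In a combination that lies in $\mathbb R^r$, every vector touching an inactive block has coefficient zero. So $\operatorname{span}\mathcal F\cap\mathbb R^r$ is supported on the set $E^*$ of edges that have an allowed pair of active labels.

Let $o_p$ count the active labels of $p$. Each vector touches at most two blocks, so $\sum_{e=pp'}(o_p+o_{p'})=\sum_po_p\deg p\le2gr$. At most $r/4$ edges have $o_p+o_{p'}>8g$, and the others have $o_po_{p'}\le16g^2$. Uniformly random active labels therefore satisfy at least $(|E^*|-r/4)/(16g^2)$ edges in expectation. If the value is at most $1/(64g^2)$, then $|E^*|\le r/2$. ∎

### A.4 Proofs of Theorems 4.1 and 4.2

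**The data.** Fix a lock and put $g=m^4$. Each data point has a *position* in $\mathbb R^4$ and a *payload*. The payload has one block $\mathbb R^r\oplus\mathbb R^{r'}$ for each feature. There are three kinds of vertices.

- Four *blank* vertices have zero payload.
- For each feature $\tau$ and each vector of the lock, one *lock* vertex carries that vector in block $\tau$.
- Every other vertex $v$ is *ordinary*. It has independent uniform entries from $[M]$ in the $\mathbb R^r$ part of each block $\tau\in T_v$, and zeros elsewhere.

Let $n_0$ count the blank and lock vertices, and let $H'$ be the least integer with $2^{H'}\ge4(n_0+rm^2U)$.

Take $M=100n2^{n+d}$. By the Schwartz–Zippel lemma and a union bound, the following holds with probability at least $0.99$: every square submatrix of the ordinary payloads whose nonzero pattern has a perfect matching is nonsingular. Assume this event.

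The vertex with torus angles $(\alpha,\beta)$ has position $\Lambda(\cos\alpha,\sin\alpha,\cos\beta,\sin\beta)$, rounded to integers. Take $\Lambda$ so large that payload and rounding move each point by at most $\Lambda/n$. The four nearest neighbors of each point are then its grid neighbors. Place the blank vertices at linearly independent positions and the lock vertices anywhere else.

Finally, scale the data so that every nonzero squared distance from a point to a span of points exceeds $rm^2U$. Such distances are ratios of integer Gram determinants, so polynomially many bits suffice. The result is a torus instance.

**Cheap codes.** For the empty lock, take the coordinate vectors as the dictionary. Use the four position coordinates everywhere and each feature on its home. By (7),

$$
\mathrm{OPT}_{\rm free}\le10HU+4. \tag{9}
$$

For an open lock, use the blank points everywhere. For each feature, use its $3r$ spanning lock vertices on its home. Let each lock vertex also use itself, at total extra cost at most $5n_02^{-H'}\le2$. The representation is exact, and

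$$
\mathrm{OPT}_{\rm self}\le31rHU. \tag{10}
$$

**Lemma A.5.** If the lock is $g$-closed, then $\mathrm{OPT}_{\rm self}\ge rm^2U/928$.

*Proof.* We round supports to sets of features by a parametric supermodular problem, in the manner of Topkis [1978].

*Step 1: rounding.* Give an ordinary vertex $z$ weight $1$ and feature set $T_z$. Give a lock vertex of block $\tau$ weight $1/(2g)$ and feature set $\{\tau\}$. Ignore blank vertices.

For a set $\mathcal S$ of vertices, let $\psi_{\mathcal S}(N)$ be the total weight of its members whose feature sets lie in $N$. This function is supermodular. Hence, for $\theta\in(0,1)$,

$$
f_{\mathcal S}(N)=\psi_{\mathcal S}(N)-\theta r|N|/2
$$

has a largest maximizer $N_\theta(\mathcal S)$. Let $F_\theta(\mathcal S)$ be the set of features for which $\mathcal S$ contains at least $\theta gr$ lock vertices.

Adding a feature of $F_\theta$ cannot lower $f_{\mathcal S}$, so $F_\theta\subseteq N_\theta$. Every other feature of $N_\theta$ lies in some $T_z\subseteq N_\theta$, since otherwise removing it would raise $f_{\mathcal S}$.

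Let $\mathcal S\subseteq\mathcal S'$, with largest maximizers $N$ and $N'$. Then

$$
f_{\mathcal S'}(N\cup N')-f_{\mathcal S'}(N')\ge f_{\mathcal S}(N\cup N')-f_{\mathcal S}(N')\ge f_{\mathcal S}(N)-f_{\mathcal S}(N\cap N')\ge0,
$$

so $N\subseteq N'$.

The maximum value $\Xi_{\mathcal S}(\theta)$ is piecewise linear with derivative $-r|N_\theta(\mathcal S)|/2$. Also $\Xi_{\mathcal S'}(0)-\Xi_{\mathcal S}(0)\le|\mathcal S'\setminus\mathcal S|$ and $\Xi_{\mathcal S'}(1)\ge\Xi_{\mathcal S}(1)$. For uniform $\theta$, integration gives the first bound below. The second follows directly from the definition of $F_\theta$.

$$
\mathbb E\,|N_\theta(\mathcal S')\setminus N_\theta(\mathcal S)|\le\frac2r|\mathcal S'\setminus\mathcal S|,\qquad
\mathbb E\,|F_\theta(\mathcal S')\setminus F_\theta(\mathcal S)|\le\frac1{gr}|\mathcal S'\setminus\mathcal S|. \tag{11}
$$

*Step 2: rounding keeps the needed features.* Let $v\notin\mathcal S$ be ordinary, and suppose $\mathbf x_v$ is a combination of the points in $\mathcal S$. We claim that $T_v\subseteq N:=N_\theta(\mathcal S)$.

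For $\tau\notin N$, the set $\mathcal S$ has fewer than $gr$ lock vertices in block $\tau$. Their contribution to the linear relation lies in $\mathbb R^r$, because all other contributions to that block do. Since the lock is $g$-closed, this contribution vanishes on a set $\Omega_\tau$ of at least $r/2$ coordinates. On $\Omega=\bigcup_{\tau\notin N}\Omega_\tau$, the relation thus involves only $v$ and the set $Q_0$ of ordinary $z\in\mathcal S$ with $T_z\not\subseteq N$.

For nonempty $Q\subseteq Q_0$, adding $\bigcup_{z\in Q}T_z$ to $N$ strictly lowers $f_{\mathcal S}$. Therefore

$$
|Q|<\frac r2\,\Big|\bigcup_{z\in Q}T_z\setminus N\Big| ,
$$

and the members of $Q$ have nonzero entries in at least $|Q|+1$ coordinates of $\Omega$.

If $T_v\not\subseteq N$, Hall's condition holds for $Q_0\cup\{v\}$. These payloads are then linearly independent on $\Omega$, which contradicts the relation.

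*Step 3: the cost.* Take a self-expressive code with $L\le rm^2U$; for other codes there is nothing to prove. By the scaling, its error is zero. Each atom in use costs at least $2^{-H'}$, so at most $rm^2U2^{H'}\le n/4$ vertices use themselves. Since $n_0\le n/4$, at least half of the vertices are ordinary and do not use themselves.

Cover each user set as in (6). Let $\hat{\mathcal S}_u$ consist of the atoms whose cover includes $u$ or an ancestor of $u$. These sets increase down the tree, $\mathcal S_v\subseteq\hat{\mathcal S}_v$, and $\Gamma(\hat{\mathcal S})\le16R(\mathbf Z)$.

By Steps 1 and 2, the sets $N_u=N_\theta(\hat{\mathcal S}_u)$ and $F_u=F_\theta(\hat{\mathcal S}_u)$ satisfy the assumptions of Lemma A.3 for every $\theta$. Averaging with (11) and using $g=m^4$,

$$
\frac{m^2U}{2}\le\frac{28+1}{r}\,\Gamma(\hat{\mathcal S})\le\frac{464}{r}\,R(\mathbf Z).\qquad∎
$$

**Proof of Theorem 4.1.** Use the empty lock, so that $\log n=\Theta(H)$. By (9) and Lemma A.5, the ratio of the two optima is $\Omega(m^2/H)$. Finally,

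$$
\frac{m^2}{H}=\frac{H}{16(q+1)^2}=\Theta\Big(\frac{\log n}{(\log\log n)^2}\Big).\qquad∎
$$

**Proof of Theorem 4.2.** Take label cover instances of size $\nu$ with $a=9$, and choose $q$ so that $H=\Theta(\log\nu)$. For large $\nu$ we have $(\log\nu)^{-9}\le1/(64g^2)$. Lemma A.4 therefore gives an open lock in one case and a $g$-closed lock in the other.

The data are built in randomized polynomial time, and $\log n=\Theta(H)$. By (10) and Lemma A.5, with probability at least $0.99$ the optima in the two cases differ by a factor $\Omega(m^2/H)$. The code in (10) is exact, so the same gap holds under the constraint $\mathbf X=\mathbf X\mathbf Z$. ∎

### A.5 Proof of Theorem 4.3

We use the following result of Ivanyos et al. [2018]. Given rational matrices spanning a space $\mathcal B$, one can find in polynomial time a subspace $\mathcal W$ that maximizes $\dim\mathcal W-\dim\mathcal B(\mathcal W)$. The maximum is the same over $\mathbb Q$ and $\mathbb R$. The reduction below is of the kind used for quiver representations [Huszar, 2021].

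Draw the partitions of Lemma A.1 and put $b_u=\lceil c(u)/\lambda\rceil=O(n\kappa)$. Write $u'$ for the parent of $u$, with $V_{u'}=0$ for top cells. Consider the following problem over subspaces of $\mathbb R^d$:

$$
\min\ \sum_ub_u(\dim V_u-\dim V_{u'})\quad\text{subject to}\quad V_{u'}\subseteq V_u,\quad\mathbf x_i\in V_{\{i\}}. \tag{12}
$$

Given a feasible family, extend bases down the forest and use each new vector on its cell. This gives an exact code whose regularizer is at most $\lambda$ times the value. Conversely, given an exact code, place each atom on the cells of its cheapest cover. This gives a feasible family of value at most $(2/\lambda)\sum_tb(A_t)$. By Lemma A.1, it remains only to solve (12).

Let $M=1+d\sum_ub_u$. The domain has a block $\mathbb R^d\otimes\mathbb R^{b_v}$ for each non-top cell $v$ and a block $\mathbb R\mathbf x_i\otimes\mathbb R^M$ for each point $i$. The codomain has a block $\mathbb R^d\otimes\mathbb R^{b_u}$ for each cell $u$. Let $\mathcal B$ be spanned by the maps of the form (inclusion) $\otimes$ (any matrix) that go

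- from block $v$ to block $v'$ or to the block of a descendant of $v'$, or
- from block $i$ to the block of the leaf $\{i\}$.

Given $\mathcal W$, let $W_v$ and $W_i$ be the smallest first tensor factors that contain its block projections. Then $\mathcal B(\mathcal W)=\bigoplus_uV_u\otimes\mathbb R^{b_u}$, where $V_u$ is the sum of the factors mapped to $u$. The $V_u$ are nested, $W_v\subseteq V_{v'}$, and $W_i\subseteq V_{\{i\}}$. Hence

$$
\dim\mathcal W-\dim\mathcal B(\mathcal W)\le M\sum_i\dim W_i-\operatorname{value}(V).
$$

Conversely, for any feasible $V$, the choice $W_v=V_{v'}$ and $W_i=\mathbb R\mathbf x_i$ attains at least the right side. All values lie in $[0,M)$. A maximizer therefore has $W_i=\mathbb R\mathbf x_i$ for every $i$, and its family $V$ solves (12). ∎
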